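\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
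\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universal Approximation of Mean-Field Dynamics\\ via Two-Body Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which interacting particle systems can reproduce the dynamics of all others. Known approximation theorems for mean-field models first approximate the vector field. For the \emph{expected transformer}, this forces the number of particles that interact at once to grow without bound. We show that two particles are enough for the dynamics. First, we fix an arbitrary Lipschitz interaction on a manifold of dimension at least two and add one open-loop external field. We give a necessary and sufficient condition for this system to approximate every mean-field flow, uniformly over all initial measures in a ball and all particle numbers. The condition involves only states made of two clusters, and every nontrivial pair interaction satisfies it. Second, we prove that the Vlasov equation with any nonconstant regular pair potential, driven only by a scalar external potential, approximates exactly the Hamiltonian mean-field flows. Third, for initial measures with bounded density in dimension at least three, we remove the external field. Autonomous expected transformers with a single sampled particle then approximate the trajectories of every mean-field model, although in general they cannot approximate its vector field.
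\end{abstract}

\section{Introduction}
\label{sec:intro}

Flocks, plasmas, opinions and the tokens of a transformer are all modeled as large systems of identical particles. In the mean-field description, a particle $x$ and the distribution $\mu$ of all particles evolve by
\begin{equation}
\label{eq:MF}
\dot x=\cF(x,\mu),\qquad \partial_t\mu+\nabla\cdot\big(\cF(\cdot,\mu)\,\mu\big)=0 .
\end{equation}
The dependence of $\cF$ on $\mu$ can be arbitrarily nonlinear. A basic question, both for learning such systems and for engineering them, is how simple a model can be and still reproduce \eqref{eq:MF} for all initial distributions at once.

\citet{BES} approach this question with the \emph{expected transformer}
\begin{equation}
\label{eq:ET}
\cT_n(x,\mu)=\int \big(T([x;z_1,\dots,z_n])\big)_1\,d\mu(z_1)\cdots d\mu(z_n),
\end{equation}
which is an interaction among $n+1$ bodies. For a Lipschitz field on $\R^d$, $d\ge3$, they obtain a uniform error of order $n^{-1/d}$, and they pass to trajectories by Gronwall's inequality. Along this route $n$ has to tend to infinity. Indeed, $\cT_n$ is a polynomial of degree at most $n$ on every segment of measures, and so is any limit with $n$ fixed. \citet{FHP} also approximate the map $\cF$ itself, using deep transformers with additional token coordinates. Another line of work treats the particle system as a control system. There, \citet{AL} and \citet{CLSL} fix the number of particles, and \citet{GRR} steer finitely many initial measures.

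This paper shows that the need for many-body interactions comes from approximating the vector field, and that it disappears when only the dynamics are approximated. The main \textbf{contributions} are the following.
\begin{enumerate}[nosep,leftmargin=*]
\item We classify the interactions that, with one open-loop external field, approximate every mean-field flow uniformly over initial measures (see Theorem~\ref{thm:main}).
\item We deduce that every nontrivial pair interaction has this property. For second-order models such as Cucker--Smale, an external force is enough (see Corollary~\ref{cor:pair}).
\item For Newtonian particles with any nonconstant regular pair potential and a scalar external potential, we prove that the flows that can be approximated are exactly the Hamiltonian ones (see Theorem~\ref{thm:vlasov}).
\item For bounded densities and $d\ge3$, we prove that the autonomous model \eqref{eq:ET} with $n=1$ approximates the trajectories of every mean-field model (see Theorem~\ref{thm:auto}).
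\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:examples} introduces the examples. Section~\ref{sec:theory} contains the results, which Section~\ref{sec:related} compares with earlier work. The proofs are in the appendices.

\subsection{Notation}

The state space $M\subset\R^D$ is a connected smooth submanifold of dimension $d$, without boundary and closed as a subset. Examples are $\R^d$, spheres and tori. Let $M_R=\{x\in M:|x|\le R\}$, and let $\cP(M_R)$ be its set of Borel probability measures, with the $1$-Wasserstein distance $\cW_1$. The space $\cX_R=M_R\times\cP(M_R)$ is compact for the metric $|x-x'|+\cW_1(\mu,\mu')$. We put $\cX=\bigcup_R\cX_R$ and write $\|\cdot\|_R$ for the supremum norm on $\cX_R$. For functions on $\cX$, continuity, the Lipschitz property, uniform convergence and the symbols $o(\cdot)$, $O(\cdot)$ are always understood \emph{on each $\cX_R$}.

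An \emph{in-context map} is a continuous map $\Phi:\cX\to M$. The map $(x,\mu)\mapsto x$ is denoted by $\id$. For any map $\Phi(x,\mu)$, including one that does not depend on $\mu$, we set
\[
\hat\Phi(x,\mu)=\big(\Phi(x,\mu),\ \Phi(\cdot,\mu)_\#\mu\big).
\]
Applying $\Phi$ and then $\Psi$ to all particles gives $\Psi\circ\hat\Phi$. On $\cX_R$ we have
\begin{equation}
\label{eq:hat}
\operatorname{dist}\big(\hat\Phi(x,\mu),\hat\Psi(x,\mu)\big)\le\int|\Phi(y,\mu)-\Psi(y,\mu)|\,d(\delta_x+\mu)(y)\le2\|\Phi-\Psi\|_R .
\end{equation}
The empirical measure of $\mathbf z=(z_1,\dots,z_n)$ is $\nu^n_{\mathbf z}$. The space of smooth compactly supported vector fields on $M$ is $\cU$, and $e^{tY}$ is the flow of $Y\in\cU$.

\section{Problem Formulation}
\label{sec:problem}

A \emph{field} is a continuous map $F:\cX\to\R^D$ with $F(x,\mu)\in T_xM$. A \emph{model} is a Lipschitz field such that $\|F\|_R\le C(1+R)$ for all $R$. By the usual fixed-point argument \citep{Dob}, a model has a unique global flow of Lipschitz in-context maps,
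\[
\partial_t\Phi^F_t=F\circ\hat\Phi^F_t,\qquad \Phi^F_0=\id .
\]
The solution of \eqref{eq:MF} starting from $(x,\mu_0)$ is $\hat\Phi_t^{\cF}(x,\mu_0)$. A Lipschitz field without the growth bound has a flow on each $\cX_R$ for a short time.

We fix a model $\cG$, which describes an interaction that we cannot change, and add an external field:
\begin{equation}
\label{eq:controlled}
\dot x=\cG(x,\mu)+u(t,x).
\end{equation}
A \emph{control} $u$ is piecewise constant in time, with values in $\cU$. It does not depend on $\mu$ or on the initial data, and it acts in the same way on every particle. We write $\Phi_t^{\cG+u}$ for the flow of \eqref{eq:controlled}.

\begin{definition}[Universal Model]
The model $\cG$ is \emph{universal} if for every model $\cF$ and all $R,\tau,\varepsilon>0$ there is a control $u$ with
\begin{equation}
\label{eq:goal}
\|\Phi_\tau^{\cG+u}-\Phi_\tau^{\cF}\|_R<\varepsilon .
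\end{equation}
\end{definition}

Under \eqref{eq:goal}, the two continuity equations end within $\varepsilon$ of each other in every Wasserstein distance, for every $\mu_0\in\cP(M_R)$. Taking $\mu_0=\nu^n_{\mathbf z}$ shows that the same control brings every particle of every $n$-particle system within $\varepsilon$ of its target. As in the norm used by \citet{BES}, the point $x$ need not lie in the support of $\mu$.

The simplest states on which an interaction is visible consist of two clusters.

\begin{definition}[Two-Cluster Response]
For $p\in[0,1]$, the \emph{response} of $\cG$ to mass $p$ is the function
\[
G_p(a,b)=\cG\big(a,(1-p)\delta_a+p\delta_b\big),\qquad a,b\in M .
\]
\end{definition}

On such a state, \eqref{eq:controlled} becomes
\begin{equation}
\label{eq:two}
\dot a=G_p(a,b)+u(t,a),\qquad \dot b=G_{1-p}(b,a)+u(t,b).
\end{equation}

\section{Example Models}
\label{sec:examples}

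\paragraph{Pair Interactions.} A \emph{pair model} has the form $\cG_K(x,\mu)=\int K(x,y)\,d\mu(y)$. Its response is
\begin{equation}
\label{eq:pairresp}
G_p(a,b)=K(a,a)+p\,\big(K(a,b)-K(a,a)\big).
\end{equation}
The expected transformer $\cT_1$ is of this form. So is the flocking model of \citet{CS}, where $x=(q,v)$ and $K(x,x')=\big(v,\ \phi(|q-q'|)(v'-v)\big)$.

\paragraph{Newtonian Particles.} For $x=(q,v)\in\R^m\times\R^m$, a pair potential $W$ and an external potential $V$ give the Vlasov dynamics
\begin{equation}
\label{eq:vlasov}
\dot q=v,\qquad \dot v=-\int\nabla W(q-q')\,d\mu(q',v')-\nabla V(t,q).
\end{equation}

\paragraph{Multi-Head Attention.} On $\R^d$, let
\[
\cG(x,\mu)=\sum_{h}\frac{\int e^{x\cdot A_hy}\,V_hy\,d\mu(y)}{\int e^{x\cdot A_hy}\,d\mu(y)},\qquad \bar V=\sum_hV_h .
\]
Then $G_p(0,b)=p\bar Vb$ and $G_1(a,b)-G_0(a,b)=\bar V(b-a)$.

\paragraph{Rank-Based Interactions.} On $\R^d$, let $r_{x,\mu}:(0,1)\to[0,\infty)$ be the decreasing rearrangement of $|x-\cdot|$ under $\mu$. For a Lipschitz function $Z$ with $Z(0)=0$, the model $\cG(x,\mu)=e_1\int_0^1Z'(s)\,r_{x,\mu}(s)\,ds$ weights the other particles by the rank of their distance. Its response is $G_p(a,b)=Z(p)\,|a-b|\,e_1$.

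\section{Theoretical Results}
\label{sec:theory}

\subsection{Assumptions}

System \eqref{eq:two} suggests two requirements. A cluster should notice any other cluster of positive mass, and at least one of the two clusters should notice a change in how the mass is divided.

\begin{assumption}[Two-Cluster Conditions]
\label{ass}
As functions on $M\times M$, the responses of $\cG$ satisfy:
\begin{enumerate}[label=\alph*),nosep,leftmargin=*]
\item (\textbf{Detection}) $G_p\ne G_0$ for every $p\in(0,1]$.
\item (\textbf{Separation}) $(G_p,G_{1-p})\ne(G_{p'},G_{1-p'})$ whenever $p\ne p'$.
\end{enumerate}
\end{assumption}

Two functions differ as soon as they differ at one point $(a,b)$. Thus the interaction may be arbitrarily weak and confined to an arbitrarily small region. Both conditions hold if $p\mapsto G_p$ is injective.

\subsection{Approximating the Dynamics with a Fixed Interaction}

Our main result says that two clusters account for every obstruction.

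\begin{theorem}[Classification of Universal Models]
\label{thm:main}
Let $d\ge2$. A model $\cG$ on $M$ is universal if and only if it satisfies Assumption~\ref{ass}. In that case the control in \eqref{eq:goal} can be chosen so that, in addition, $\|\Phi_t^{\cG+u}-\Phi_t^{\cF}\|_R<\varepsilon$ for all $t\in[0,\tau]$ outside a set of measure at most $\varepsilon$.
\end{theorem}

\begin{corollary}[Pair Interactions and Forces]
\label{cor:pair}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item For $d\ge2$, a pair model $\cG_K$ is universal if and only if $K(x,y)$ depends on $y$.
\item Let $\cG(q,v,\mu)=(v,A(q,v,\mu))$ be a model on $\R^m\times\R^m$, $m\ge1$, that satisfies Assumption~\ref{ass}. Then the conclusions of Theorem~\ref{thm:main} hold with controls of the form $(0,u(t,q,v))$.
\end{enumerate}
\end{corollary}

For example, a Cucker--Smale flock in a suitable force field, chosen without knowing the state or the size of the flock, imitates any mean-field model on phase space.

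The proof of Theorem~\ref{thm:main} has three steps. Stirring at a very small scale multiplies the interaction by an arbitrary matrix field, so the interaction can be amplified, switched off or reversed. Stirring at a large scale then lets us evaluate it after an arbitrary continuous change of positions, which need not be invertible. In particular, any measure can be presented to $\cG$ as two clusters. Finally, the response is stored in a second coordinate and fed back into the interaction. This produces an algebra, to which the Stone--Weierstrass theorem applies. No derivative of $\cG$ is taken.

\begin{remark}[Example Models]
Multi-head attention is universal if and only if $\bar V\ne0$. The rank-based models show that neither condition in Assumption~\ref{ass} implies the other. The choice $Z(p)=\min(p,\frac14)$ satisfies only a), and $Z(p)=\max(p-\frac14,0)$ satisfies only b). The choice $Z(p)=\min(p,\frac12)$ is universal although $p\mapsto G_p$ is not injective.
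\end{remark}

\begin{remark}[Sharpness]
The theorem fails for $d=1$. Take $\cG(x,\mu)=\int(y-x)\,d\mu(y)$ on $\R$ and $a<b$. The two clusters stay ordered, so the comparison principle gives $\Phi(a,\frac12\delta_a+\frac12\delta_b)\ge\Phi(a,\delta_a)$ for every controlled flow $\Phi$. The flow of $-\cG$ violates this inequality. The exceptional set of times is also needed in general. Under a kernel of finite range, two distant clusters must be brought together before one can respond to the position of the other.
\end{remark}

\subsection{Approximating Hamiltonian Dynamics}

A general force $u(t,q,v)$ can be dissipative. We now allow only the scalar potential $V(t,q)$ in \eqref{eq:vlasov}, piecewise constant in time with values in $C_c^\infty(\R^m)$. Let $\Phi_t^{W,V}$ denote the flow, and write $\nabla^\perp=(\nabla_v,-\nabla_q)$.

\begin{definition}[Hamiltonian Model]
A model $\cF$ on $\R^{2m}$ is \emph{Hamiltonian} if all its particle systems are Hamiltonian. That is, for every $n$ there is $h_n\in C^1((\R^{2m})^n)$ with $\cF(z_i,\nu^n_{\mathbf z})=\nabla^\perp_{z_i}h_n(\mathbf z)$ for all $\mathbf z$ and $i$.
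\end{definition}

This class contains many-body and velocity-dependent interactions, and energies that are not polynomial in $\mu$.

\begin{theorem}[Universality of the Vlasov Equation]
\label{thm:vlasov}
Let $m\ge1$, and let $W\in C^2(\R^m)$ be even and nonconstant, with bounded Hessian. For a model $\cF$ on $\R^{2m}$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item For all $R,\tau,\varepsilon>0$ there are a time $\tau'>0$ and a potential $V$ with $\|\Phi_{\tau'}^{W,V}-\Phi_\tau^{\cF}\|_R<\varepsilon$.
\item $\cF$ is Hamiltonian.
\end{enumerate}
\end{theorem}

\begin{remark}
If $W$ is constant, the particles move independently, so the hypothesis that $W$ is nonconstant is necessary. The time $\tau'$ and the potential $V$ do not depend on the initial measure or on the number of particles. The small-scale stirring behind Theorem~\ref{thm:main} is compressible, so it is not available here. Poincar\'e recurrence would not reverse the sign of the interaction uniformly over initial data. Instead, we extract a quadratic interaction from the dilates of $W$ and use it to make the center of mass oscillate with one period for all measures.
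\end{remark}

\subsection{Approximating the Dynamics with an Autonomous Kernel}

We return to the equation studied by \citet{BES}. It has no external field, no time dependence and no hidden coordinates, but its kernel may be chosen freely.

\begin{theorem}[One Sampled Particle Suffices]
\label{thm:auto}
Let $M=\R^d$ with $d\ge3$, let $\cF$ be a model, and let $R,\tau,\Lambda,\varepsilon>0$. There is a smooth bounded kernel $K$ such that
\begin{equation}
\label{eq:auto}
\sup_{t\in[0,\tau]}\int\big|\Phi_t^{\cG_K}(x,\mu_0)-\Phi_t^{\cF}(x,\mu_0)\big|\,d\mu_0(x)<\varepsilon
\end{equation}
for every $\mu_0\in\cP(M_R)$ with density at most $\Lambda$. The same holds with $\cG_K$ replaced by the expected transformer $\cT_1$ of a suitable transformer on two tokens.
\end{theorem}

\paragraph{Comparison with \citet{BES}.}
The left side of \eqref{eq:auto} bounds the $\cW_1$ distance between the solutions of the two continuity equations. The estimate of that distance in \citet{BES} tends to zero only as $n\to\infty$, whereas \eqref{eq:auto} holds with $n=1$. No argument based on approximating $\cF$ can give this. The admissible measures form a convex set on which $\cT_1$ is affine, so $\cT_1$ stays a fixed distance from any $\cF$ that is not affine there. On the other hand, their estimate is explicit and covers atomic measures. Our theorems give no bounds on the size of the kernel, on the size of the control, or on the time $\tau'$.

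\section{Related Works}
\label{sec:related}

\paragraph{Approximation of In-Context Maps.}
\citet{FHP} prove that deep transformers approximate continuous in-context maps uniformly, and \citet{FNC} treat measure-to-measure operators. There the attention layers are chosen to fit the target. In Theorems~\ref{thm:main} and~\ref{thm:vlasov}, the interaction is given in advance and the state space is not enlarged. We share with \citet{FHP} the use of the Stone--Weierstrass theorem on $\cX_R$. The last approximation step for Theorem~\ref{thm:vlasov} is the lifting by expectation of \citet{BES}, which preserves the Hamiltonian structure.

\paragraph{Control of Particle Systems and Measures.}
\citet{AL} prove that generic equivariant vector fields steer finitely many configurations with a fixed number of particles. They ask about infinite-dimensional versions and about pair interactions. \citet{CLSL} give a sufficient condition for $L^p$ universality at a fixed sequence length, and for analytic attention they reduce it to a test on two samples. \citet{GRR} match finitely many input and target measures on the sphere, varying both the attention and the feed-forward weights. Controllability of a single measure is studied by \citet{DMR} and, locally and for nonlocal equations, by \citet{GPS}. \citet{ABS} control parametrized ensembles of finite-dimensional systems. In our results one control serves all measures in a ball, and the criteria are necessary and sufficient. \citet{BHPT} develop brackets of nonlocal vector fields, identify them through particle systems, and exhibit effective three-body interactions. We identify a bracket in the same way in Appendix~\ref{app:vlasov}.

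\paragraph{Universal Simulation.}
Corollary~\ref{cor:pair} resembles the theorem of \citet{DNBT} that any entangling two-body Hamiltonian, together with local unitaries, is universal for qubits. Their qubits are fixed in number and individually addressable, and our particles are neither. Generating polynomial Hamiltonians by commutators goes back at least to \citet{LB}. For classical particles without interaction, see \citet{BT} and \citet{KPS}. The first step of Appendix~\ref{app:vlasov} is of that kind and is not new. Enlarging a control system by convexification, closure and conjugation is the Lie saturate method \citep{Jur}, and the oscillating diffeomorphisms in Lemma~\ref{lem:module} are modeled on convex integration \citep{Gro}.

\section{Conclusion}

Two-body interactions suffice to approximate mean-field dynamics. With an external field, any nontrivial pair interaction will do, and a general interaction is universal exactly when it passes a test on two clusters. With an external potential, the Hamiltonian structure is the only restriction. The constructions use large and rapidly oscillating fields, so they concern expressivity and make no claim about training. We leave open the cost of the controls, and whether Theorem~\ref{thm:auto} holds for $d=2$ or uniformly over all initial measures.

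\begin{thebibliography}{99}\small
\bibitem[Agrachev et al.(2016)]{ABS} A. Agrachev, Yu. Baryshnikov, and A. Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.
\bibitem[Agrachev and Letrouit(2024)]{AL} A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.
\bibitem[Alberti et al.(2023)]{ADTK} S. Alberti, N. Dern, L. Thesing, and G. Kutyniok. Sumformer: Universal approximation for efficient transformers. In \emph{Topological, Algebraic and Geometric Learning Workshops}, 2023.
\bibitem[Berger and Turaev(2022)]{BT} P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. Preprint, 2022.
\bibitem[Biswal et al.(2025)]{BES} S. Biswal, K. Elamvazhuthi, and R. Sonthalia. Universal approximation of mean-field models via transformers. In \emph{ICML}, 2025. arXiv:2410.16295.
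\bibitem[Boulard et al.(2026)]{BHPT} V. Boulard, A. Hayat, B. Piccoli, and E. Tr\'elat. Lie-Lions brackets of nonlocal vector fields. arXiv:2611.12108, 2026.
\bibitem[Cheng et al.(2025)]{CLSL} J. Cheng, T. Lin, Z. Shen, and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. In \emph{NeurIPS}, 2025. arXiv:2506.23551.
\bibitem[Cucker and Smale(2007)]{CS} F. Cucker and S. Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control}, 52:852--862, 2007.
\bibitem[Dobrushin(1979)]{Dob} R. L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 13:115--123, 1979.
\bibitem[Dodd et al.(2002)]{DNBT} J. L. Dodd, M. A. Nielsen, M. J. Bremner, and R. T. Thew. Universal quantum computation and simulation using any entangling Hamiltonian and local unitaries. \emph{Phys. Rev. A}, 65:040301, 2002.
\bibitem[Duprez et al.(2019)]{DMR} M. Duprez, M. Morancey, and F. Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. \emph{SIAM J. Control Optim.}, 57:1284--1311, 2019.
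\bibitem[Furuya et al.(2024)]{FHP} T. Furuya, M. V. de Hoop, and G. Peyr\'e. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
\bibitem[Furuya et al.(2026)]{FNC} T. Furuya, N. H. Nelsen, and F. Cole. Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483, 2026.
\bibitem[Geshkovski et al.(2024)]{GRR} B. Geshkovski, P. Rigollet, and D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv:2411.04551, 2024.
\bibitem[Goncharova et al.(2026)]{GPS} E. Goncharova, N. Pogodaev, and M. Staritsyn. Local projected controllability of nonlocal continuity equations. arXiv:2610.22550, 2026.
\bibitem[Gromov(1986)]{Gro} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem[Hofer and Zehnder(1994)]{HZ} H. Hofer and E. Zehnder. \emph{Symplectic Invariants and Hamiltonian Dynamics}. Birkh\"auser, 1994.
\bibitem[Jurdjevic(1997)]{Jur} V. Jurdjevic. \emph{Geometric Control Theory}. Cambridge University Press, 1997.
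\bibitem[Kazandjian et al.(2025)]{KPS} B. Kazandjian, E. Pozzoli, and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. Preprint, 2025.
\bibitem[Lloyd and Braunstein(1999)]{LB} S. Lloyd and S. L. Braunstein. Quantum computation over continuous variables. \emph{Phys. Rev. Lett.}, 82:1784--1787, 1999.
\end{thebibliography}

\appendix

\section{Available Fields}
\label{app:avail}

Let $(\cS_t)_{t>0}$ be sets of in-context maps such that $\Psi\circ\hat\Phi\in\cS_{s+t}$ whenever $\Phi\in\cS_s$ and $\Psi\in\cS_t$. A field $F$ is \emph{available} if, for every $R$,
\[
\inf_{\Psi\in\cS_h}\|\Psi-\id-hF\|_R=o(h)\qquad\text{as }h\downarrow0 .
\]
Let $\cL$ be the set of available fields. An in-context map $S$ is \emph{instantaneous} if for all $R,\eta>0$ there are $\theta\le\eta$ and $\Psi\in\cS_\theta$ with $\|\Psi-S\|_R\le\eta$. By \eqref{eq:hat} and uniform continuity, compositions and limits of instantaneous maps are instantaneous.

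\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item $\cL$ is closed and convex.
\item If $F\in\cL$ is Lipschitz and its flow from $\cX_R$ stays bounded on $[0,t]$, then $\Phi_t^F$ lies in the $\|\cdot\|_R$-closure of $\cS_t$.
\item Let $S,S'$ be instantaneous and Lipschitz, and let $F\in\cL$. Suppose that in-context maps $E_h=\id+hF+o(h)$ satisfy $S'\circ\hat E_h\circ\hat S=\id+hF'+o(h)$. Then $F'\in\cL$.
\item If $\phi$ is a diffeomorphism of $M$, $\phi$ and $\phi^{-1}$ are instantaneous, and $F\in\cL$, then $\cL$ contains
\[
\phi^*F(x,\mu):=D\phi(x)^{-1}F(\phi(x),\phi_\#\mu).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Closedness is immediate. Let $\lambda\in(0,1)$, and suppose that $\Psi=\id+\lambda hF+o(h)$ and $\Psi'=\id+(1-\lambda)hF'+o(h)$ on $\cX_{R+1}$. Since $F'$ is uniformly continuous there, $\Psi'\circ\hat\Psi=\id+h(\lambda F+(1-\lambda)F')+o(h)$ on $\cX_R$.

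(b) Suppose the flow stays in $M_{R'-1}$, and let $L$ be a Lipschitz constant of $F$ on $\cX_{R'}$. For $h=t/N$, choose $\Psi\in\cS_h$ with $\|\Psi-\id-hF\|_{R'}=o(h)$. Let $e_j$ be the distance in $\|\cdot\|_R$ between its $j$-th iterate and $\Phi^F_{jh}$. As long as $e_j\le1$, \eqref{eq:hat} gives $e_{j+1}\le(1+2Lh)e_j+o(h)$, uniformly in $j$. Hence $e_N\to0$.

(c) On a sufficiently large $\cX_{R'}$, approximate $S$ and $S'$ within $h^2$ by $\Psi_1\in\cS_{\theta_1}$ and $\Psi_3\in\cS_{\theta_3}$, where $\theta_1,\theta_3\le h^2$. Choose $\Psi_2\in\cS_{h-\theta_1-\theta_3}$ with $\Psi_2=\id+hF+o(h)$ there. On $\cX_R$,
\[
\Psi_2\circ\hat\Psi_1=S+hF\circ\hat S+o(h)=E_h\circ\hat S+o(h).
\]
Since $S'$ is Lipschitz, the map $\Psi_3\circ\hat\Psi_2\circ\hat\Psi_1\in\cS_h$ equals $\id+hF'+o(h)$.

(d) Apply (c) with $S=\phi$, $S'=\phi^{-1}$ and $E_h(x,\mu)=\exp_x(hF(x,\mu))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:pair}}

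\subsection{Necessity}

Write $\mu_p=(1-p)\delta_a+p\delta_b$, where $a\ne b$. If b) fails for $p\ne p'$, then \eqref{eq:two} is the same system for $p$ and $p'$. If a) fails for $p$, put $p'=0$. For both weights, the first equation in \eqref{eq:two} is then the closed equation $\dot a=\cG(a,\delta_a)+u(t,a)$. In either case, every controlled flow satisfies $\Phi(a,\mu_p)=\Phi(a,\mu_{p'})$.

Take $Y\in\cU$ and $\psi\in C_c^\infty(M)$ with $Y(a)\ne0$ and $\psi(a)\ne\psi(b)$. The flow of the model $Y(x)\int\psi\,d\mu$ violates this identity for small $\tau$. So $\cG$ is not universal.

\subsection{Sufficiency}

Let $\cS_t$ be the set of all maps $\Phi_t^{\cG+u}$. Let $\cD$ be the group of diffeomorphisms of $M$ that are joined to the identity by a smooth compactly supported isotopy. We use only two facts about the controls:
\begin{equation}
\label{eq:facts}
\cG+Y\in\cL\ \text{ for all }Y\in\cU,\qquad\text{and every }\phi\in\cD\text{ is instantaneous.}
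\end{equation}
The first is clear. For the second, $\Phi_\theta^{\cG+Y/\theta}=\Phi_1^{\theta\cG+Y}\to e^Y$ as $\theta\to0$, and every $\phi\in\cD$ is a limit of compositions of such maps $e^Y$. We will show that every field is available.

\begin{lemma}[Multiplication]
\label{lem:module}
If $F\in\cL$ and $A$ is a continuous section of $\operatorname{End}(TM)$, then $A(x)F(x,\mu)\in\cL$. In particular, $\cL$ is a linear space.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of continuous sections $A$ with $A\cL\subset\cL$. It is convex, contains $I$, and is closed under products and locally uniform limits.

Work in a chart $U\cong\R^d$. Take $s\in C_c^\infty(U)$ with $|s|<1$, and vectors $b,\xi$ with $\xi\cdot b=1$. For $\omega\in[0,2\pi]$, set
\[
\phi_{\delta,\omega}(x)=x+\delta\,s(x)\sin(\xi\cdot x/\delta+\omega)\,b,
\]
extended by the identity outside $U$. This map preserves each line parallel to $b$, and for small $\delta$ it has positive derivative along that line. The same is true when $s$ is multiplied by a number in $[0,1]$, so $\phi_{\delta,\omega}\in\cD$. With $c=\cos(\xi\cdot x/\delta+\omega)$,
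\[
D\phi_{\delta,\omega}=I+sc\,b\xi^\top+O(\delta),\qquad (D\phi_{\delta,\omega})^{-1}=I+\Big(\frac1{1+sc}-1\Big)b\xi^\top+O(\delta).
\]
By Lemma~\ref{lem:basic}(a) and (d), the average of $\phi_{\delta,\omega}^*F$ over $\omega$ lies in $\cL$. The average of $(1+sc)^{-1}$ is $(1-s^2)^{-1/2}$, and $F\circ\hat\phi_{\delta,\omega}\to F$ uniformly in $\omega$ as $\delta\to0$. Therefore
\[
I+\big((1-s^2)^{-1/2}-1\big)\,b\xi^\top\in\mathcal M .
\]
By approximation and scaling, $I+a\,b\xi^\top\in\mathcal M$ for every nonnegative $a\in C_c(U)$ whenever $\xi\cdot b>0$. By closedness, this also holds when $\xi\cdot b=0$.

Let $\mathcal N$ be the set of $B$ such that $I+tB\in\mathcal M$ for all $t\in\R$. It is a closed linear space, because $\mathcal M$ is closed and convex. Taking $b=\pm e_i$ and $\xi=e_j$ shows that $aE_{ij}\in\mathcal N$ for $i\ne j$ and $a\in C_c(U)$, where $E_{ij}=e_ie_j^\top$. Since $d\ge2$, for each $i$ there is $j\ne i$, and for $a,a'\in C_c(U)$,
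\[
I+t\,aa'E_{ii}=\frac12\sum_{\sigma=\pm1}(I+\sigma t\,aE_{ij})(I+\sigma a'E_{ji})\in\mathcal M .
\]
So $\mathcal N$ contains every section compactly supported in a chart. By a partition of unity and closedness, it contains every section. Hence so does $\mathcal M$.
\end{proof}

Let $\cA$ be the set of continuous $f:\cX\to\R$ such that $fY\in\cL$ for all $Y\in\cU$. By Lemma~\ref{lem:module}, $\cA$ is a closed linear space, stable under multiplication by continuous functions of $x$. It contains $Z(x)\cdot F(x,\mu)$ for every $F\in\cL$ and every continuous $Z:M\to\R^D$. In particular it contains the components $\cG^i$ of $\cG$. It also contains the constants, because $Y=(\cG+Y)-\cG\in\cL$.

Every field can be written as $F=\sum_iF^i\,\Pi_xe_i$, where $\Pi_x$ is the orthogonal projection onto $T_xM$. On each $M_R$, the vector field $\Pi_xe_i$ agrees with an element of $\cU$. So it suffices to prove that $\cA$ contains every continuous function.

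\begin{lemma}[Substitution]
\label{lem:subst}
If $f\in\cA$ and $\phi:M\to M$ is continuous, then $f\circ\hat\phi\in\cA$.
\end{lemma}

\begin{proof}
For $\phi\in\cD$ this follows from Lemma~\ref{lem:basic}(d), since $\phi^*(f\,\phi_*Y)=(f\circ\hat\phi)Y$.

For general $\phi$, fix $R$, and let $\Xi$ be a finite signed measure on $\cX_R$ that annihilates $\cA$. By the Hahn--Banach theorem, it suffices to show that $\Xi$ annihilates $f\circ\hat\phi$. Define a finite measure on $M_R$ by $\lambda=\int(\delta_x+\mu)\,d|\Xi|(x,\mu)$. Let $O\subset M$ be a connected, relatively compact open set containing $M_R\cup\phi(M_R)$.

Fix $k\ge1$. By the Vitali--Besicovitch covering theorem, finitely many disjoint closed discs $D_i\subset O$ cover all but $1/k$ of the mass of $\lambda$. Here each $D_i$ is the intersection of $M$ with a small Euclidean ball, with center $c_i\in M_R$ and radius at most $1/k$. Choose distinct points $c_i'\in O$ within $1/k$ of $\phi(c_i)$. As $O$ is connected and $d\ge2$, some element of $\cD$ supported in $O$ sends each $c_i$ to $c_i'$. Precede it by a sufficiently strong contraction of each $D_i$ toward $c_i$. This gives $\phi_k\in\cD$, supported in $O$, with $|\phi_k-\phi(c_i)|\le2/k$ on $D_i$.

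It follows that $\int|\phi_k-\phi|\,d\lambda\to0$. By \eqref{eq:hat}, $\hat\phi_k\to\hat\phi$ in $|\Xi|$-measure, and all these maps send $\cX_R$ into one compact set $\cX_{R'}$. Hence $\int f\circ\hat\phi\,d\Xi=\lim_k\int f\circ\hat\phi_k\,d\Xi=0$.
\end{proof}

Let $\mathcal Y=[0,1]\times\cP([0,1])$. Let $\cB$ be the space of Lipschitz functions $g:\mathcal Y\to\R$ such that $g\circ\hat\rho\in\cA$ for every continuous $\rho:M\to[0,1]$. It contains all Lipschitz functions of the first variable.

\begin{lemma}[Feedback]
\label{lem:feedback}
Let $g\in\cB$, and let $\gamma:\R\to M$ and $f\in\cA$ be Lipschitz. Then $f\circ\widehat{\gamma\circ g}\in\cB$. Moreover, $\cB$ is an algebra.
\end{lemma}

\begin{proof}
After rescaling $g$ and $\gamma$, we may assume $|g|\le1$. Fix a chart $U\cong\R^d$. Let $Y=\chi\,\partial_2\in\cU$, where $\chi=1$ on $[-1,1]^d$ and $\chi$ is supported in $(-2,2)^d$. Choose Lipschitz maps $\pi:M\to[0,1]$ and $\pi':M\to\R$ that equal $\min(\max(x_1,0),1)$ and $x_2$, respectively, on $[-2,2]^d$. Put $\iota(s)=(s,0,\dots,0)$ and $\tilde g=g\circ\hat\pi\in\cA$.

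The function $\pi$ is constant on the orbits of $Y$. Hence $\tilde g$ is unchanged by every in-context map that moves points along these orbits. So the time-$\theta$ flow of the available model $\pm\tilde gY/\theta$ is
\[
S_\pm(x,\mu)=e^{\pm\tilde g(x,\mu)Y}x .
\]
These maps are Lipschitz, and they are instantaneous by Lemma~\ref{lem:basic}(b). For $k\in\cA$, put $E_h(x,\mu)=e^{hk(x,\mu)Y}x$. The same invariance of $\tilde g$ gives
\[
S_-\circ\hat E_h\circ\hat S_+(x,\mu)=e^{h\,k(\hat S_+(x,\mu))\,Y}x .
\]
By Lemma~\ref{lem:basic}(c), $(k\circ\hat S_+)Y\in\cL$, and so $(k\circ\hat S_+)|Y|^2\in\cA$. Let $\rho:M\to[0,1]$ be continuous. Substitute $\iota\circ\rho$ using Lemma~\ref{lem:subst}, and divide by $|Y(\iota(\rho(x)))|^2>0$. This gives
\[
k\circ\hat S_+\circ\hat\iota\circ\hat\rho\in\cA .
\]
Now take $k=f\circ\widehat{\gamma\circ\pi'}$, which lies in $\cA$ by Lemma~\ref{lem:subst}. Since $S_+(\hat\iota(s,\nu))=(s,g(s,\nu),0,\dots,0)$, we have $k\circ\hat S_+\circ\hat\iota=f\circ\widehat{\gamma\circ g}$. This function is Lipschitz, so it lies in $\cB$.

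Finally, take $\gamma=\iota$ on $[-1,1]$, and a function $f=f(x)$ with $f(\iota(t))=t^2$ there. Then $g^2\in\cB$, and polarization gives products.
\end{proof}

\begin{lemma}[Separation]
\label{lem:sep}
Under Assumption~\ref{ass}, $\cB$ separates the points of $\mathcal Y$.
\end{lemma}

\begin{proof}
Suppose two distinct points are not separated. They have the same first coordinate, so they are $(s,\nu)$ and $(s,\nu')$ with $\nu\ne\nu'$. There is a closed interval $J\not\ni s$ with $\nu(J)\ne\nu'(J)$. We may assume $p:=\nu(J)>p':=\nu'(J)$. Choose Lipschitz functions $\theta_k:[0,1]\to[0,1]$ that converge pointwise to $\mathbf 1_J$. For $a,b\in M$, choose a bounded Lipschitz path $\gamma_{ab}:\R\to M$ with $\gamma_{ab}(0)=a$ and $\gamma_{ab}(1)=b$.

Suppose that $g_k\in\cB$ and that $g_k(\cdot,\sigma)\to\mathbf 1_{E}$ pointwise, for some measure $\sigma$ and some set $E$. By dominated convergence,
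\begin{equation}
\label{eq:limit}
\cG\circ\widehat{\gamma_{ab}\circ g_k}\,(r,\sigma)\longrightarrow
\begin{cases}
G_{\sigma(E)}(a,b),& r\notin E,\\
G_{1-\sigma(E)}(b,a),& r\in E.
\end{cases}
\end{equation}
By Lemma~\ref{lem:feedback}, the components of the function on the left belong to $\cB$. So they take equal values at $(s,\nu)$ and $(s,\nu')$.

First take $g_k=\theta_k$. This gives $G_p=G_{p'}$. By b), there are then $a,b$ and an index $i$ such that
\[
t:=G^i_{1-p}(b,a)\ \ne\ t':=G^i_{1-p'}(b,a).
\]
Next take
\[
g_k=\theta_k\cdot\frac{\cG^i\circ\widehat{\gamma_{ab}\circ\theta_k}-t'}{t-t'}\in\cB .
\]
By \eqref{eq:limit}, $g_k(\cdot,\nu)\to\mathbf 1_J$ and $g_k(\cdot,\nu')\to0$. Apply \eqref{eq:limit} to this sequence at $r=s$, with arbitrary endpoints for the path. We obtain $G_p=G_0$. Since $p>0$, this contradicts a).
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
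By Lemmas~\ref{lem:feedback} and~\ref{lem:sep} and the Stone--Weierstrass theorem, $\cB$ is dense in $C(\mathcal Y)$. As $\cA$ is closed, it contains $a(x)\exp(\int\psi\,d\mu)$ for all bounded continuous $a,\psi:M\to\R$. These functions span a unital algebra that separates the points of each $\cX_R$. Hence $\cA$ contains all continuous functions, and $\cL$ contains all fields. Lemma~\ref{lem:basic}(b) now gives \eqref{eq:goal}.

For the last assertion, split $[0,\tau]$ into intervals of length $h$, and fix $\eta\in(0,1)$ with $\eta\tau\le\varepsilon$. On each interval, first apply no control for time $(1-\eta)h$. Use the remaining time $\eta h$ to approximate the inverse of this free flow, followed by $\Phi_h^{\cF}$. This can be done to any accuracy, because all real multiples of $\cG$ and $\cF$ are models. The error is then arbitrarily small at the multiples of $h$, and it is $O(h)$ during the free phases.
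\end{proof}

\subsection{Proof of Corollary~\ref{cor:pair}}

By \eqref{eq:pairresp}, the map $p\mapsto G_p$ is injective if $K$ depends on $y$, and constant otherwise. This proves (i).

For (ii), we verify \eqref{eq:facts} for the restricted controls. As before, the flows of the vector fields $(0,u)\in\cU$ are instantaneous. By cutting off and taking limits, so are the maps $D_\lambda(q,v)=(q,\lambda v)$ for $\lambda>0$. Apply $D_{1/\theta}$, then the force $-q/\theta^2$ (cut off far away) for time $\pi\theta/2$, and then $D_\theta$. In the variables $w=\theta v$ and $s=t/\theta$, the middle phase is
\[
\frac{dq}{ds}=w,\qquad\frac{dw}{ds}=-q+\theta^2A .
\]
By the growth bound, $\theta^2A=O(\theta)$ while $(q,w)$ stays bounded for all particles. So the composition tends to $(q,v)\mapsto(v,-q)$ as $\theta\to0$. This rotation is therefore instantaneous, and so is its inverse, which is its cube.

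Conjugating by the rotation shows that the flows of the vector fields $(u,0)\in\cU$ are instantaneous. The Lie--Trotter formula gives $e^Y$ for all $Y\in\cU$, and hence all of $\cD$. Finally, approximate $e^{hY}$ within $h^2$ in time at most $h^2$, and follow it by the free flow until time $h$. This shows that $\cG+Y\in\cL$. \qed

\section{Proof of Theorem~\ref{thm:vlasov}}
\label{app:vlasov}

We first isolate a fact about dilates.

\begin{lemma}
\label{lem:cone}
Let $w\in C^2(\R)$ be even and nonconstant, with $w''$ bounded. Let $\Gamma\subset C([0,\infty))$ be the convex cone generated by the functions $r\mapsto w'(\lambda r)$, $\lambda>0$, closed under locally uniform convergence. Then $\Gamma$ contains $r\mapsto r$ or $r\mapsto-r$.
\end{lemma}

\begin{proof}
If $w''(0)\ne0$, let $\lambda\to0$ in $w'(\lambda r)/\lambda$. Otherwise, the function $\omega(t)=e^{-t}w'(e^t)$ is bounded, continuous and not identically zero, and it tends to $0$ as $t\to-\infty$.

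Suppose the conclusion fails. The Hahn--Banach theorem gives compactly supported signed measures $\beta_\pm$ on $[0,\infty)$ that are nonnegative on $\Gamma$ and satisfy $\int r\,d\beta_\pm=\pm1$. Let $\alpha_\pm$ be the image of $r\,d\beta_\pm(r)$ under $t=-\log r$. Then $\alpha_\pm(\R)=\pm1$ and $\int e^{|t|}\,d|\alpha_\pm|<\infty$. The bounded continuous functions
\[
f_\pm(t):=(\omega*\alpha_\pm)(t)=e^{-t}\int w'(e^tr)\,d\beta_\pm(r)
\]
are nonnegative, and $f_+*\alpha_-=f_-*\alpha_+$. Integrate this identity against $e^{-\eta|t|}$, and use
\[
\big|e^{-\eta|t+s|}-e^{-\eta|t|}\big|\le(e^{\eta|s|}-1)\,e^{-\eta|t|}.
\]
As $\eta\to0$, we obtain
\[
(-1+o(1))\int f_+e^{-\eta|t|}\,dt=(1+o(1))\int f_-e^{-\eta|t|}\,dt .
\]
Both integrals are nonnegative, so they vanish for small $\eta$. Thus $\omega*\alpha_+=0$.

The Fourier transform of $\alpha_+$ is analytic near the real axis and equals $1$ at the origin. So the Fourier transform of $\omega$ is supported in a discrete set. Let $\zeta$ be a Schwartz function with compactly supported Fourier transform. Then $\omega*\zeta$ is bounded and has finite spectrum, so it is a finite sum of terms $c\,e^{i\xi t}$ with $\xi$ real. It tends to $0$ at $-\infty$, so it is zero. Since $\zeta$ was arbitrary, $\omega=0$, a contradiction.
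\end{proof}

\subsection{Proof that (ii) implies (i)}

Let $\cS$ be the set of all maps $\Phi_t^{W,V}$, with $t$ arbitrary. We apply Appendix~\ref{app:avail} with $\cS_h=\cS$ for every $h$. Then $\cL$ is a closed convex cone, and ``instantaneous'' means belonging to the closure $\bar\cS$.

For a symmetric $C^1$ function $h$ of $n$ particles, put
\[
H(\mu)=\int h\,d\mu^{\otimes n},\qquad X_H(x,\mu)=\nabla^\perp_x\frac{\delta H}{\delta\mu}=n\int\nabla_x^\perp h(x,\mathbf z)\,d\mu^{\otimes(n-1)}(\mathbf z).
\]
We write $H\in\cL$ when $X_H\in\cL$. If $\phi$ is a linear symplectic map with $\phi^{\pm1}\in\bar\cS$ and $H\in\cL$, then $H(\phi_\#\mu)\in\cL$ by Lemma~\ref{lem:basic}(d). We call this conjugating by $\phi$. Set
\[
\av f=\int f\,d\mu,\qquad Q=\av{q_1},\qquad P=\av{v_1},\qquad H_W=\frac12\iint W(q-q')\,d\mu\,d\mu .
\]

\paragraph{Step 1: One-body Hamiltonians.}
By closedness, $\av{\frac12|v|^2+V(q)}+H_W\in\cL$ for every smooth $V$. Scaling $V$ gives $\av{V(q)}\in\cL$. Hence the shears $(q,v)\mapsto(q,v+Bq)$, with $B$ symmetric, lie in $\bar\cS$.

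Conjugate $\av{\frac12|v|^2}+H_W$ by the shear with $B=\lambda I$, cancel the potential term, divide by $|\lambda|$, and let $\lambda\to\pm\infty$. This gives $\pm\av{q\cdot v}\in\cL$. So the dilations $(q,v)\mapsto(q/\lambda,\lambda v)$, $\lambda>0$, lie in $\bar\cS$. Conjugating $\av{\frac12|v|^2}+H_W$ by them, dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $\av{|v|^2}\in\cL$.

The flow of $\av{|q|^2+|v|^2}$ now shows that $(q,v)\mapsto(v,-q)$ and its inverse lie in $\bar\cS$. Therefore $\av{V(v)}\in\cL$ for every smooth $V$. The shears in $q$ and in $v$ generate $\mathrm{Sp}(2m,\R)$, so this group lies in $\bar\cS$. It acts transitively on nonzero linear forms, and powers of linear forms span the polynomials. Thus $\pm\av f\in\cL$ for every polynomial $f(q,v)$.

\paragraph{Step 2: A two-body Hamiltonian with both signs.}
By Step~1, $H_W\in\cL$. Conjugating by $(q,v)\mapsto(Aq,A^{-\top}v)$ gives $H_{W\circ A}\in\cL$ for invertible $A$, and by closedness for all $A$. Choose $e\in\R^m$ with $W(e)\ne W(0)$, and put $w(r)=W(re)$. Taking $A=\lambda ee_1^\top$ gives
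\[
\iint w\big(\lambda(q_1-q_1')\big)\,d\mu\,d\mu\in\cL\qquad\text{for all }\lambda>0 .
\]
By Lemma~\ref{lem:cone} and the oddness of $w'$, the cone $\cL$ contains $\iint(q_1-q_1')^2\,d\mu\,d\mu=2\av{q_1^2}-2Q^2$ or its negative. Hence $\sigma Q^2\in\cL$ for some sign $\sigma$, and by conjugation $\sigma P^2\in\cL$.

The flow of $H_0=\sigma(Q^2+P^2)$ is given by $\dot q_1=2\sigma P$ and $\dot v_1=-2\sigma Q$. It translates all points by the same vector, and $(Q,P)$ rotates with period $\pi$. So its time-$\pi$ map is the identity for every measure. Consequently $\Phi_{-h}^{X_{H_0}}=\Phi^{X_{H_0}}_{\pi-h}\in\bar\cS$, which gives $-H_0\in\cL$. Adding $\sigma P^2$, we conclude that $\pm Q^2\in\cL$.

\paragraph{Step 3: Polynomial Hamiltonians.}
Consider polynomials $H$ in the moments $\av f$, where each $f$ is a polynomial. Let $\cH$ be the linear space of those with $\pm H\in\cL$. Define
\[
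\{f,g\}=\nabla_qf\cdot\nabla_vg-\nabla_vf\cdot\nabla_qg,\qquad \{H,H'\}=\int\Big\{\frac{\delta H}{\delta\mu},\frac{\delta H'}{\delta\mu}\Big\}\,d\mu .
\]
This bracket satisfies the Leibniz rule and $\{\av f,\av g\}=\av{\{f,g\}}$.

We claim that $\cH$ is closed under the bracket. Let $H,H'\in\cH$. The maps $\Phi\mapsto X_H\circ\hat\Phi$ and $\Phi\mapsto X_{H'}\circ\hat\Phi$ are continuous polynomial vector fields on the Banach space $C(\cX_R;\R^{2m})$. By Taylor expansion, the group commutator of their time-$\sqrt h$ flows, applied to $\id$, is $\id+hZ+O(h^{3/2})$ for some continuous $Z$. By Lemma~\ref{lem:basic}(b), this commutator lies in the $\|\cdot\|_R$-closure of $\cS$ for small $h$. On the states $(z_1,\nu_{\mathbf z}^n)$, the two flows are the classical flows of the Hamiltonians $nH(\nu^n_{\mathbf z})$ and $nH'(\nu^n_{\mathbf z})$, whose Poisson bracket is $n\{H,H'\}(\nu^n_{\mathbf z})$. These states are dense in $\cX_R$. So $Z=\pm X_{\{H,H'\}}$, and the two orders of $H$ and $H'$ give the two signs. This proves the claim.

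For $k\ge1$ and every polynomial $g$,
\[
\{Q^{k+1},\av g\}=(k+1)\,Q^k\av{\partial_{v_1}g},\qquad \{Q^k\av{q_1^2},QP\}=k\,Q^k\av{q_1^2}+2\,Q^{k+2}.
\]
If $Q^{k+1}\in\cH$, the first identity gives $Q^k\av f\in\cH$ for all polynomials $f$. In particular, $QP\in\cH$ by Step~2. The second identity then gives $Q^{k+2}\in\cH$. By induction, all powers of $Q$ lie in $\cH$.

Suppose that, for some $j\ge0$, all products $Q^k\av{f_1}\cdots\av{f_j}$ with $k\ge0$ lie in $\cH$. The bracket of $Q^{k+1}\av{f_1}\cdots\av{f_j}$ with $\av g$ is $(k+1)Q^k\av{f_1}\cdots\av{f_j}\av{\partial_{v_1}g}$, plus a sum of such products. So the statement holds for $j+1$. Hence $\cH$ contains every polynomial in the moments.

\paragraph{Step 4: General Hamiltonian models.}
Let $\cF$ be Hamiltonian. Averaging over permutations, we may assume that $h_n$ is symmetric. It is a limit of symmetric polynomials in $C^1$ on compact sets, so $H_n=\frac1n\int h_n\,d\mu^{\otimes n}\in\cL$ by Step~3. Its field is
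\[
X_{H_n}(x,\mu)=\int\cF\big(x,\nu^n_{(x,\mathbf z)}\big)\,d\mu^{\otimes(n-1)}(\mathbf z).
\]
The expectation of $\cW_1(\nu^n_{(x,\mathbf z)},\mu)$ tends to $0$ uniformly on $\cX_R$. Since $\cF$ is Lipschitz, $X_{H_n}\to\cF$, as in \citet[Theorem~4.7]{BES}. Thus $\cF\in\cL$, and Lemma~\ref{lem:basic}(b) gives (i).

\subsection{Proof that (i) implies (ii)}

We use the Gromov--Eliashberg rigidity theorem in the following form \citep[Section~2.2]{HZ}. If symplectic embeddings of a ball into $\R^{2N}$ converge locally uniformly, then the derivative of the limit is symplectic at every point where it exists.

Fix $n$. Let $F_n(\mathbf z)=(\cF(z_i,\nu^n_{\mathbf z}))_{i\le n}$, and let $\psi_t$ be its flow, which is locally Lipschitz. By (i), $\psi_t$ is a locally uniform limit of $n$-particle flow maps of \eqref{eq:vlasov}. These are symplectic, and by mollifying $W$ we may take them to be smooth. Hence $D\psi_t^\top J\,D\psi_t=J$ almost everywhere, where $J$ is the symplectic matrix of $(\R^{2m})^n$.

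The matrices $A_t=(D\psi_t-I)/t$ are locally bounded, uniformly for small $t$, and converge to $DF_n$ as distributions. They satisfy $A_t^\top J+JA_t=-tA_t^\top JA_t$. Letting $t\to0$ shows that $J\,DF_n$ is symmetric. So the continuous vector field $JF_n$ is the gradient of a $C^1$ function, which is (ii). \qed

\section{Proof of Theorem~\ref{thm:auto}}

The kernel sorts the particles during a short initial phase, according to finitely many linear statistics of $\mu_0$. It then carries them along precomputed paths. The sorting device is the following.

\begin{lemma}
\label{lem:sort}
Let $J_1,\dots,J_L\subset[0,1]$ be disjoint compact intervals, and put $Z_\alpha=\prod_{j=1}^kJ_{\alpha_j}$ for $\alpha\in\{1,\dots,L\}^k$. Let $D$ be an open cube of dimension at least two, let $D^0\subset D$ be compact, let $y_\alpha\in D$ be distinct points, and let $\kappa>0$. There are smooth time-dependent vector fields $w_0,\dots,w_k$ on $D$, compactly supported in $(0,1)\times D$, with the following property. If $f:[0,1]\to Z_\alpha$ is continuous and
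\[
y'(s)=w_0(s,y)+\sum_{j=1}^kf_j(s)\,w_j(s,y),\qquad y(0)\in D^0,
\]
then $|y(1)-y_\alpha|<\kappa$.
\end{lemma}

\begin{proof}
We concatenate finitely many phases. We show by induction on $j$ that we can bring $y$ into a closed ball in $D$ that depends only on $(\alpha_1,\dots,\alpha_j)$, with different balls disjoint. For $j=0$, contract $D^0$ using $w_0$.

Given the balls for $j$, use $w_0$ to contract each of them to radius $r$ about its center $c$. Then use $w_{j+1}=\lambda\zeta(s)e$, cut off near $\partial D$, where $e$ is a unit vector and $\zeta\ge0$ has integral one. This translates $y$ by $\lambda e\int\zeta f_{j+1}\,ds$. So $y$ ends within $r$ of the segment $c+\lambda J_{\alpha_{j+1}}e$. For small $\lambda$, these segments are diameters of disjoint closed balls in $D$. For $r$ small enough, the balls remain disjoint when enlarged by $r$.

After step $k$, choose a compactly supported isotopy of $D$ that sends the centers to the points $y_\alpha$. Precede it by a sufficiently strong contraction of each ball.
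\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auto}]
Fix $\eta\in(0,\frac12)$. Constants $C$ depend only on $\cF,d,R,\tau,\Lambda$. The map $\Phi_t^{\cF}(x,\mu)$ is $C$-Lipschitz on $[0,\tau]\times\cX_{R+1}$. The kernel will vanish for $|x|\ge C$, so the integrand in \eqref{eq:auto} is at most $C$. It therefore suffices to make the integrand at most $C\eta$ outside a set of $\mu_0$-measure $C\eta$.

\paragraph{Statistics and cubes.}
By compactness, there are smooth Lipschitz functions $\psi_1,\dots,\psi_k:\R^d\to[0,1]$ and $\rho>0$ such that $f(\mu)=(\int\psi_j\,d\mu)_{j\le k}$ satisfies
\[
|f(\mu)-f(\mu')|_\infty\le\rho\quad\Longrightarrow\quad\cW_1(\mu,\mu')\le\eta,\qquad\mu,\mu'\in\cP(M_R).
\]
Fix an integer $N\ge k/\eta$. For each \emph{color} $c\in\{0,\dots,N-1\}$, let $\Theta_c=\rho(\mathbb Z+c/N)$. The points of $[0,1]$ at distance at least $\rho/(4N)$ from $\Theta_c$ form finitely many disjoint compact intervals of length at most $\rho$. Their $k$-fold products are the \emph{boxes} of color $c$.

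Take a cubic grid of mesh $\delta\le\eta$, to be chosen small. Color the cells that meet $M_R$ as evenly as possible. By the density bound, each color carries $\mu_0$-mass at most $C/N$. Let $x_i$ be the center of the $i$-th cell. Let $C_i=[s_i,s_i+\ell]\times\bar D_i$ be the concentric closed cube of side $\ell=(1-\eta)\delta$. Its \emph{front face} is $\{s_i+\ell\}\times\bar D_i$. Its \emph{core} is $[s_i,s_i+(1-\eta)\ell]\times D_i^0$, where $D_i^0$ is $\bar D_i$ shrunk about its center by the factor $1-\eta$. The complement of the cores has $\mu_0$-mass at most $C\eta$.

\paragraph{Paths.}
For each box $Z_\alpha$ of the color of cell $i$, choose $\mu_{i\alpha}\in\cP(M_R)$, with $f(\mu_{i\alpha})\in Z_\alpha$ whenever this is possible. Choose distinct points $y_{i\alpha}\in D_i$. There are smooth curves $\gamma_{i\alpha}:[0,\tau]\to\R^d$ of speed at most $C$ such that:
\begin{itemize}[nosep,leftmargin=*]
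\item $\gamma_{i\alpha}(t)=(s_i+\ell+t,\,y_{i\alpha})$ for small $t$;
\item $\gamma_{i\alpha}(t)$ lies outside all the cubes $C_j$ for $t>0$;
\item $|\gamma_{i\alpha}(t)-\Phi_t^{\cF}(x_i,\mu_{i\alpha})|\le C\delta$ for all $t$.
\end{itemize}
To construct them, go straight to the wall of the cell, move within the wall to a vertex, follow the target along the edges of the grid, and smooth the corners. Since $d\ge3$, a $C^1$-small perturbation into general position, fixed near $t=0$, makes these curves embedded and pairwise disjoint.

By a partition of unity, there is a smooth vector field $v$, supported in $\{|x|\le C\}$, such that $|v|\le C$, $v=e_1$ near each $C_i$, and $v(\gamma_{i\alpha})=\dot\gamma_{i\alpha}$. By continuous dependence, there is $\kappa>0$ with the following property. Every trajectory of $v$ that starts on the front face of $C_i$ within $\kappa$ of $\gamma_{i\alpha}(0)$ avoids all cubes during $(0,\tau]$ and stays within $\delta$ of $\gamma_{i\alpha}$.

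\paragraph{The kernel.}
For each $i$, apply Lemma~\ref{lem:sort} to $D_i$, $D_i^0$, the points $y_{i\alpha}$ and the boxes of the color of cell $i$. Rescale its time interval to $[s_i+(1-\eta)\ell,\,s_i+\ell]$, and regard time as the first coordinate. Summing over $i$ gives vector fields $w_0,\dots,w_k$ on $\R^d$. They are orthogonal to $e_1$ and supported in the interiors of the cubes. Set
\[
K(x,y)=v(x)+w_0(x)+\sum_{j=1}^k\psi_j(y)\,w_j(x).
\]

Let $\mu_t$ be the solution for $\cG_K$ starting from $\mu_0$. Outside the cubes, particles have speed at most $C$. A particle can enter a cube only through the face opposite the front face, and it then needs time $\ell\ge\delta/2$ to cross. So during $[0,\delta]$ every particle meets at most four cubes and moves by at most $C\delta$. This constant does not depend on $\delta$. Hence we can choose $\delta$ so small that
\[
|f(\mu_t)-f(\mu_0)|_\infty\le\rho/(4N)\qquad\text{for }t\le\delta .
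\]

Call a color $c$ \emph{bad} if some $f_j(\mu_0)$ is at distance less than $\rho/(2N)$ from $\Theta_c$. At most $k$ colors are bad, and they carry mass at most $Ck/N\le C\eta$.

Let $x$ lie in the core of a cube $C_i$ whose color is not bad. During $[0,\delta]$, the vector $f(\mu_t)$ stays in one box $Z_\alpha$ of that color. In particular, $\cW_1(\mu_0,\mu_{i\alpha})\le\eta$. The first coordinate of the particle increases at unit speed inside $C_i$. By Lemma~\ref{lem:sort}, the particle reaches the front face at a time $t_0\le\delta$, within $\kappa$ of $\gamma_{i\alpha}(0)$. From then on it follows $v$, and it stays within $\delta$ of $\gamma_{i\alpha}(t-t_0)$. Therefore
\[
\big|\Phi_t^{\cG_K}(x,\mu_0)-\Phi_t^{\cF}(x,\mu_0)\big|\le C(\delta+\eta)\le C\eta\qquad\text{for all }t\le\tau .
\]
Taking $\eta$ small proves \eqref{eq:auto}, with $\varepsilon/2$ in place of $\varepsilon$.

\paragraph{The transformer.}
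The map $(x,y)\mapsto(K(x,y),K(y,x))$ is continuous and permutation equivariant. Every such map is a uniform limit of transformers on compact sets \citep{ADTK}. So for any $R'$ we can make $\|\cT_1-\cG_K\|_{R'}$ arbitrarily small. Choose $R'$ so that the flow of $\cG_K$ from $\cX_R$ stays in $M_{R'-1}$. Gronwall's inequality, with the Lipschitz constant of $\cG_K$, then shows that the flow of $\cT_1$ exists on $[0,\tau]$ and stays within $\varepsilon/2$ of that of $\cG_K$.
\end{proof}

\end{document}
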